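# Minimax-Optimal Annealing for Temporal-Difference Value Estimation with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference algorithms overestimate the optimal value because they maximize over noisy action values. With $d$ features and $n$ samples, this bias can be of order $d/n$ even in smooth problems, and it dominates the sampling error once $d\gg\sqrt n$. A softmax update is known to be unbiased at a temperature that depends on the true action gap, which the learner does not have. In this paper, we show that the gap is not needed when transitions spread over many next states, because biases can be made to cancel between those states. We first give a closed-form, gap-free softmax temperature for a single update. We then determine the minimax error of estimating the optimal value with linear function approximation. When the action gaps have smoothness $m$, it is of order $n^{-1/2}+(d/(n\log n))^{m/2}$. One annealing schedule attains this rate for every $m$. For $d=o(n^{1-1/m}\log n)$, the resulting estimator is asymptotically equivalent to an exactly unbiased oracle that knows the optimal policy.

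## 1 Introduction

Value-based reinforcement learning estimates the return that an agent could obtain by acting optimally. Temporal-difference (TD) algorithms build this estimate backward in time, by regressing on targets that contain a maximum of estimated action values. The maximum favors positive errors, and the resulting bias is passed on to every earlier step.

Proposed remedies include double estimators [2] and soft updates [3]. Fox [1] proved that, for two actions whose estimated advantage is $\mathcal N(\mu_A,\sigma_A^2)$, the softmax at inverse-temperature $\beta=2|\mu_A|/\sigma_A^2$ is exactly unbiased. That work left open the effect of not knowing $\mu_A$, and proposed function approximation as the next step. Liang et al. [4] extended the method numerically and proved its convergence in the tabular case.

In statistics, the same bias limits inference on the optimal value. Standard root-$n$ guarantees [5, 6] ask for a learned policy whose suboptimality is $o(n^{-1/2})$. When action gaps have a positive density at zero, this calls for action values accurate to $o(n^{-1/4})$, that is, for $d\ll\sqrt n$ features. Softmax smoothing has recently been used to accommodate tied actions [7, 8]. To our knowledge, it was not known how many features root-$n$ estimation of the optimal value can tolerate.

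In this work, we answer that question for finite-horizon problems with linear optimal action values and well-covered transitions. For $\sqrt n\le d\le n^{1-\eta}$ and gap smoothness $m\ge2$, the minimax root-mean-square error is of order

$$\frac1{\sqrt n}+\Big(\frac{d}{n\log n}\Big)^{m/2}$$

(Theorems 5 and 8). Root-$n$ estimation is therefore possible exactly when $d=O(n^{1-1/m}\log n)$. The rate is attained by a soft TD algorithm with inverse-temperature $\beta\asymp\sqrt{(n/d)\log n}$. It allows any fixed number of actions and unknown, state-dependent, non-Gaussian noise, and it needs neither the gaps nor $m$. In contrast, the hard maximum and every unbiased evaluation of a learned policy have worst-case bias at least of order $d/n$, however smooth the problem (Proposition 7).

Our analysis borrows several ideas. Estimating a smooth approximation of a nonsmooth functional without bias is the approach of Lepski, Nemirovski, and Spokoiny [9] and of Cai and Low [10]. Taylor expansions in independent estimates were used by Koltchinskii and Li [11] for functionals that are smooth in all parameters. Flat-top kernels [12] and oscillating alternatives [13] come from density estimation and deconvolution. Here smoothness is assumed only for shifts of the action values that are common to all states, and the estimation errors must be controlled through repeated bootstrapping.

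## 2 Preliminaries

We consider a Markov Decision Process (MDP) with horizon $H$, $k$ actions, an arbitrary state space, transitions $p_t(\cdot|s,a)$, and a known initial distribution $\mu_1$. Rewards have means in $[0,1]$ and $1$-sub-Gaussian noise. We denote by $Q_t^*$, $V_t^*$, and $a_t^*(s)$ the optimal action value, state value, and action. Writing $\mu f=\int f\,d\mu$, our goal is to estimate $J^*=\mu_1V_1^*$.

Let $\mathcal P_1=\{\mu_1\}$, and let $\mathcal P_{t+1}$ be the set of all next-state distributions $p_t(\cdot|s,a)$. We view $Q(s)$ as a vector in $\mathbb R^k$. For such a vector, $|v|$ is its $\ell_1$ norm and $\operatorname{gap}(v)$ is the difference between its two largest entries. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable, $\|f\|_\mu=(\mu|f|^2)^{1/2}$ for a function of the state, and $\|y\|$ for the Euclidean norm of a data vector.

For each step we are given $n$ fixed pairs $(s_i,a_i)$. We observe a reward $r_i$ and next state $s_i'$ for each, independently across pairs and steps. Let $K=\lceil\log n\rceil$. The pairs of each step are split into batches $1,\dots,K$ of size $\lfloor n/(2K)\rfloor$, and a batch $0$ containing the rest.

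**(A1) Realizability.** $Q_t^*(s,a)=\phi(s,a)^\top\theta_t$, for known features $\phi$ of dimension at most $d$.

**(A2) Coverage.** In each batch of step $t$, the average $\Sigma$ of $\phi(s_i,a_i)\phi(s_i,a_i)^\top$ is invertible. For all $s$, $a$, and $\mu\in\mathcal P_t$,
$$\phi(s,a)^\top\Sigma^{-1}\phi(s,a)\le\kappa d,\qquad \int\phi(s,a)\phi(s,a)^\top\mu(ds)\preceq\kappa\Sigma .$$

**(A3) Gap smoothness of integer order $m\ge2$.** Each $\mu\in\mathcal P_t$ satisfies $\mu\{\operatorname{gap}(Q_t^*(s))\le x\}\le Lx$ for all $x>0$. Moreover, the function
$$G_\mu(v)=\int\max_a\big(Q_t^*(s,a)+v_a\big)\,\mu(ds)$$
satisfies $|G_\mu(v)-P_\mu(v)|\le L|v|^m$ on $\mathbb R^k$ for some polynomial $P_\mu$.

We do not assume that the Bellman operator preserves linearity. Suppose the pairs are drawn i.i.d. from a distribution that satisfies (A2) with $\kappa/2$. Then the matrix Chernoff bound [14] shows that a batch of size $N$ violates (A2) with probability at most $de^{-N/(4\kappa d)}$.

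For two actions, the second derivative of $G_\mu$ in either coordinate is a value of the density of the advantage $Q_t^*(s,0)-Q_t^*(s,1)$. Thus (A3) holds if that density has derivatives of orders $0,\dots,m-2$ bounded by $L/2$.

Let $\Pi_jy=\phi^\top\hat\theta$ be the least-squares fit of targets $y$ on batch $j$, of size $N$. Fitting is an orthogonal projection, so $\hat\theta^\top\Sigma\hat\theta\le\|y\|^2/N$. By (A2),

$$|\Pi_jy(s,a)|\le\sqrt{\kappa d/N}\,\|y\|,\qquad \|\Pi_jy(\cdot,a)\|_\mu\le\sqrt{\kappa/N}\,\|y\|. \tag{1}$$

The noise in a single action value is therefore at most of order $\sigma=\sqrt{d/n}$.

Our benchmark is an *oracle* that knows the optimal policy and only has to evaluate it. Let $\bar\Pi y(s)=\frac1K\sum_{j=1}^K\Pi_jy(s,a_t^*(s))$. By (1) and Cauchy–Schwarz,

$$|\bar\Pi y(s)|\le C\sigma\|y\|,\qquad \|\bar\Pi y\|_\mu\le Cn^{-1/2}\|y\|. \tag{2}$$

The oracle sets $V^{\rm or}_{H+1}=0$, $V_t^{\rm or}=\bar\Pi\,(r_i+V^{\rm or}_{t+1}(s_i'))_i$, and $J^{\rm or}=\mu_1V_1^{\rm or}$. By linearity, (A1), and backward induction, it is exactly unbiased.

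Throughout, $\eta\in(0,\frac12]$ is fixed, $\sqrt n\le d\le n^{1-\eta}$, and $n$ is sufficiently large. Smaller feature sets are covered by taking $d=\lceil\sqrt n\rceil$. The constant $C$ may change from line to line. It may depend on the fixed parameters $H,k,\kappa,\eta,m,L$ and the fixed choices in our algorithm, but not on $n$, $d$, or the MDP.

## 3 Why Average over Next States

No estimator based on a fixed Gaussian sample is unbiased for the larger of two means [15, 16]. The expectation of an estimator is smooth in the means, whereas their maximum has a kink. An update that is unbiased at each state therefore needs outside information, such as the true gap.

A Bellman backup asks for less. It uses the next-state value only through its average under $p_t(\cdot|s,a)$. A softmax at a moderate temperature overestimates at states whose actions are nearly tied, and underestimates at states with a somewhat larger gap. If the gap density is nearly constant on the scale of the noise, these two kinds of state occur in predictable proportions. We can then balance the two errors without knowing which state is of which kind.

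## 4 Unbiased Value Estimation

### 4.1 Single-step estimation without the gap

We begin with two actions and the operator of [1],
$$\operatorname{softmax}(Q;\beta)=\frac{\sum_aQ(a)e^{\beta Q(a)}}{\sum_ae^{\beta Q(a)}}.$$
The true values $Q(0),Q(1)$ are those of a random next state. Their estimates are $\hat Q(a)=Q(a)+\xi_a$ with $\mathbb E\xi_a=0$, and we put $\xi=\xi_0-\xi_1$.

**Proposition 1.** *Let $A=Q(0)-Q(1)$ have a density $g$ with $|g''|\le L$. Let $\hat\sigma\ge0$, and let $(\xi_0,\xi_1,\hat\sigma)$ be independent of $Q$, with finite fourth moments. For*
$$\beta=\frac{\pi}{\sqrt3\,\hat\sigma},$$
*the bias is*
$$\mathbb E\big[\operatorname{softmax}(\hat Q;\beta)-\max_aQ(a)\big]=\frac{g(0)}2\mathbb E[\xi^2-\hat\sigma^2]+\frac{g'(0)}6\mathbb E[3\xi\hat\sigma^2-\xi^3]+R,$$
*where $|R|\le L\,\mathbb E[\xi^4+\hat\sigma^4]$.*

*Proof.* The estimate $\hat Q(a^*)$ of the truly optimal action is unbiased. With $\psi(x)=|x|/(1+e^{\beta|x|})$,
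$$\operatorname{softmax}(\hat Q;\beta)-\hat Q(a^*)=|A+\xi|\,\mathbf 1\{A\text{ is between }0\text{ and }-\xi\}-\psi(A+\xi).$$
Fix $\xi$ and $\hat\sigma$, and integrate over $A\in\mathbb R$ against $1$, $A$, and $A^2$. The first term gives $\xi^2/2$, $-\xi^3/6$, and $\xi^4/12$. Since
$$\int_0^\infty\frac{x\,dx}{1+e^x}=\frac{\pi^2}{12},\qquad\int_0^\infty\frac{x^3\,dx}{1+e^x}=\frac{7\pi^4}{120},$$
the term $\psi(A+\xi)$ gives $\hat\sigma^2/2$, $-\xi\hat\sigma^2/2$, and $\xi^2\hat\sigma^2/2+21\hat\sigma^4/20$. The claim follows from $|g(A)-g(0)-g'(0)A|\le LA^2/2$. □

The hard maximum is the case $\hat\sigma=0$, with leading bias $g(0)\mathbb E\xi^2/2$. To cancel this term, $\hat\sigma^2$ need only be an unbiased estimate of the variance, however noisy. For example, average two i.i.d. estimates and let $\hat\sigma$ be half the absolute difference of their advantages. With symmetric errors, only the fourth-order term $R$ remains.

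The same computation shows the effect of plugging the estimated gap into the formula of [1]. For $\beta=2|A+\xi|/\hat\sigma^2$, the integral of $\psi$ is $\hat\sigma^2(\log2)/2$. A fraction $1-\log 2$ of the leading bias survives.

Proposition 1 has two limitations. The cancellation stops at fourth order, and the noise must be independent of the gap, which generally fails under function approximation. We now remove both.

### 4.2 Flat-top Bellman backup

Fix an even, infinitely differentiable function that is supported in $[-1,1]$ and equals $1$ near $0$. Let $w$ be its inverse Fourier transform. Then $w$ decays faster than any power, $\int w=1$, and $\int z^jw(z)\,dz=0$ for all $j\ge1$.

**Definition 2** (Flat-top soft maximum). *At inverse-temperature $\beta$, the flat-top soft maximum of $v\in\mathbb R^k$ is*
$$f(v)=\int\max_a(v_a+z_a/\beta)\,W(z)\,dz,\qquad W(z)=\prod_aw(z_a).$$

**Lemma 3.** *The following hold.*

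1. *For all $j\ge1$, $|D^jf(v)[x_1,\dots,x_j]|\le B\beta^{j-1}\prod_i|x_i|$, where $B=(\int|w|)^k$.*
2. *For every $\ell\ge0$, $|f(v)-\max_av_a|\le C_\ell\,\beta^{-1}(1+\beta\operatorname{gap}(v))^{-\ell}$.*
3. *Under (A3), $|\mu(f(Q_t^*)-V_t^*)|\le C\beta^{-m}$ for all $\mu\in\mathcal P_t$.*

*Proof.* For the first part, put one derivative on the maximum and the others on $W$. Bernstein's inequality [17] states that $\int|u'|\le\int|u|$ for integrable $u$ with spectrum in $[-1,1]$. Hence every partial derivative of $f$ of order $j$ is at most $B\beta^{j-1}$ in absolute value.

For the second part, let $a$ maximize $v$. The linear function $v_a+z_a/\beta$ integrates to $v_a$ against $W$. The maximum in Definition 2 equals this function when $|z|\le\beta\operatorname{gap}(v)$, and otherwise exceeds it by at most $|z|/\beta$. The decay of $W$ gives the bound.

For the third part, $\mu f(Q_t^*)=\int G_\mu(z/\beta)W(z)\,dz$. Replacing $G_\mu$ by $P_\mu$ changes this by at most $L\beta^{-m}\int|z|^m|W|$. By the vanishing moments, the new integral is $P_\mu(0)=G_\mu(0)=\mu V_t^*$. □

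It remains to estimate $f(Q^*(s))$ from noisy values. We do so with an ensemble. For a smooth $g:\mathbb R^k\to\mathbb R$, define

$$T_K[g](v;X_1,\dots,X_K)=\sum_{S\subseteq\{1,\dots,K\}}\frac{D^{|S|}g(v)[(X_i)_{i\in S}]}{(K)_{|S|}},$$

where $(K)_l=K(K-1)\cdots(K-l+1)$. This expression is affine in each $X_i$. When all $X_i$ equal $x$, it is the degree-$K$ Taylor polynomial for $g(v+x)$. Independent $X_i$ with mean $x$ therefore give an unbiased estimate of that polynomial, whatever their distributions. The next lemma bounds the cost in noise.

**Lemma 4.** *Suppose $|D^jg(v)[x_1,\dots,x_j]|\le B\beta^j\prod_i|x_i|$ for all $j\ge0$. Let $q\ge2$, and let $X_1,\dots,X_K$ be independent, with $|\mathbb EX_i|\le u$ and $\|X_i-\mathbb EX_i\|_q\le\tau\sqrt K$. Then*
$$\|T_K[g](v;X_1,\dots,X_K)\|_q\le B\exp(\beta u+2q\beta^2\tau^2).$$

*Proof.* Put $\zeta_i=X_i-\mathbb EX_i$. Expand $T_K[g]=\sum_UZ_U$, where $Z_U$ collects the terms containing exactly the $\zeta_i$ with $i\in U$. For $|U|=l$,
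$$|Z_U|\le B\sum_{i=0}^{K-l}\binom{K-l}{i}\frac{\beta^{l+i}u^i}{(K)_{l+i}}\prod_{j\in U}|\zeta_j|\le\frac{Be^{\beta u}\beta^l}{(K)_l}\prod_{j\in U}|\zeta_j|.$$

We use the inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$, valid whenever $\mathbb E[Y|X]=0$ [18, Proposition 2.1]. It implies
$$\Big\|\sum_UZ_U\Big\|_q^2\le\sum_U(q-1)^{|U|}\|Z_U\|_q^2 .$$
To see this, let $Y$ be the sum over sets containing the last index. Apply induction to $X$, and to $Y$ conditionally on the last variable, followed by Minkowski's inequality in $L^{q/2}$.

Finally, $(K)_l\ge(K/e)^l$, so the right-hand side is at most
$$B^2e^{2\beta u}\sum_{l=0}^K\frac{(q\beta^2\tau^2K)^l}{l!\,(K)_l}\le B^2e^{2\beta u}\exp(eq\beta^2\tau^2).\qquad\square$$

### 4.3 Annealed fitted Q-iteration

For a small constant $c>0$, the algorithm uses the schedule
$$\beta=\frac{c\sqrt{\log n}}{\sigma},\qquad\rho=\sigma^{3/4}.$$
Starting from $\hat V_{H+1}=0$, it performs the following for $t=H,\dots,1$.

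1. Fit $Q^j=\Pi_jy$ for $j=0,\dots,K$, with targets $y_i=r_i+\hat V_{t+1}(s_i')$. We call $Q^0$ the pilot.
2. At state $s$, let $f_s=f$ if $\operatorname{gap}(Q^0(s))\le\rho$. Otherwise let $f_s(v)=v_{\hat a}$, where $\hat a$ is the pilot's greedy action.
3. Compute $F(s)=T_K[f_s](Q^0(s);X_1,\dots,X_K)$, where $X_j=Q^j(s)-Q^0(s)$.
4. Let $V^0(s)$ be $\max_aQ^0(s,a)$ clipped to $[0,H]$. Let $\hat V_t(s)$ be $F(s)$ clipped to $[V^0(s)-\rho,V^0(s)+\rho]$.

The output is $\hat J=\mu_1\hat V_1$. Away from ties, $F(s)$ is a double estimator: the pilot selects an action and the ensemble evaluates it. Near ties, given the derivatives of $f$, it takes $O(K^{k+1})$ operations to compute by expanding $\prod_j(1+X_j\cdot\nabla)$.

**Theorem 5.** *There is $c_0>0$, depending only on $H,k,\kappa,\eta$, such that the following holds for each fixed $c\in(0,c_0]$. For every $m\ge2$ and $L$, under (A1)–(A3),*
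$$\|\hat J-J^*\|_2\le C\left[\frac1{\sqrt n}+\Big(\frac d{n\log n}\Big)^{m/2}\right],$$
$$\|\hat J-J^{\rm or}\|_2\le C\left[\frac{(d/n)^{1/16}}{\sqrt n}+\Big(\frac d{n\log n}\Big)^{m/2}\right].$$

*Proof.* We have $n^{-1/4}\le\sigma\le n^{-\eta/2}$, so any fixed power of $K$ is eventually smaller than any fixed negative power of $\sigma$. Also $\beta\sigma\ge1$ for large $n$. Put $\varepsilon=n^{-1/2}+\beta^{-m}$, so that $\varepsilon\le2\sigma^2$.

Let
$$R_t(s)=\hat V_t(s)-\frac1K\sum_{j=1}^KQ^j(s,a_t^*(s))$$
be the error due to not knowing the optimal action at step $t$. We prove by backward induction that, for $q=2^t$ and all $\mu\in\mathcal P_t$,

$$\|\mu R_t\|_q\le C(\beta^{-m}+\sigma^{1/8}\varepsilon),\qquad\|\mu(\hat V_t-V_t^*)\|_q\le C\varepsilon. \tag{3}$$

The second bound is trivial at $t=H+1$. Assume it at $t+1$, fix $\mu\in\mathcal P_t$, and drop the index $t$.

*Step 1: regression errors.* Condition on the data of the later steps. The targets are independent with means $Q^*(s_i,a_i)+g_i$, where
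$$g_i=\int(\hat V_{t+1}-V_{t+1}^*)\,dp_t(\cdot|s_i,a_i).$$
Their noise is $C$-sub-Gaussian, because $\hat V_{t+1}\in[-1,H+1]$. By (A1),
$$Y_j:=Q^j-Q^*=\delta_j+\xi_j,$$
where $\delta_j=\Pi_jg$ is fixed and the $\xi_j$ are independent and centered. By (1), the entries of $\xi_0(s)$ are $C\sigma$-sub-Gaussian, and those of $\xi_j(s)$ are $C\sigma\sqrt K$-sub-Gaussian. Also by (1), any fixed function $h$ with values in $\mathbb R^k$ satisfies

$$\|\mu(h\cdot\xi_j)\|_q\le C\sqrt{K/n}\,\|h\|_\mu. \tag{4}$$

Let $\Delta(s)=\sum_{j=0}^K|\delta_j(s)|$ and $D=\|\Delta\|_\mu$. Call a state *good* if $\Delta(s)\le\sigma$. Until Step 4, all moments are conditional on the later data.

*Step 2: expansion at a good state.* Fix a good $s$ and let $x=Q^*(s)-Q^0(s)$, so that $X_j=x+Y_j$. Then $\|x\|_\ell\le C\sigma\sqrt\ell$ for all $\ell\ge1$. In particular, the event $|x|>\rho/2$ has probability smaller than any power of $1/n$.

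Let $F_0=T_K[f_s](Q^0;x,\dots,x)$. Changing one argument at a time from $x$ to $X_j$ gives

$$F=F_0+\frac1K\sum_{j=1}^Kh_j\cdot Y_j,\qquad (h_j)_a=T_{K-1}[\partial_af_s](Q^0;X_1,\dots,X_{j-1},x,\dots,x). \tag{5}$$

Note that $h_j$ is independent of $\xi_j$.

Let $b=\lceil16/\eta\rceil$ and $\bar q=2^{H+1}b$. Apply Lemma 4 conditionally on the pilot, with $u=|x|+\sigma$ and $\tau=C\sigma$. Then average over the pilot, using the sub-Gaussian tail of $|x|$. We obtain

$$\|h_j\|_{\bar q}\le C\exp(C'\beta^2\sigma^2)=Cn^{C'c^2}\le C\sigma^{-1/16}. \tag{6}$$

Next, Taylor's theorem, Lemma 3(1), and $K\ge\log n$ give

$$\|F_0-f_s(Q^*)\|_{\bar q}\le\frac{B\beta^K\big(C'\sigma\sqrt{K+1}\big)^{K+1}}{(K+1)!}\le B(eC'c)^{K+1}\le\frac Cn. \tag{7}$$

Here $C'$ depends only on $H,k,\kappa,\eta$. We choose $c_0$ small enough for the last inequalities in (6) and (7). These are the only constraints on $c$.

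Suppose $|x|\le\rho/2$ and $f_s\ne f$. Then $\hat a=a^*$ and $\operatorname{gap}(Q^*)\ge\rho/2$. Since $\beta\rho\ge\sigma^{-1/4}$, Lemma 3(2) gives $f_s(Q^*)=V^*=f(Q^*)+O(1/n)$. Both $f_s(Q^*)$ and $f(Q^*)$ are bounded, so (7) yields

$$\|F_0-f(Q^*)\|_{\bar q}\le C/n. \tag{8}$$

Let $e^*$ be the unit vector of $a^*(s)$. If $\operatorname{gap}(Q^*(s))>2\rho$ and $|x|\le\rho/2$, then $f_s$ is linear and $h_j=e^*$. By (6) and Cauchy–Schwarz on the exceptional event,

$$\|h_j-e^*\|_q\le C\sigma^{-1/16}\,\mathbf 1\{\operatorname{gap}(Q^*(s))\le2\rho\}+C/n. \tag{9}$$

We now bound the effect of clipping. We have $|f(Q^*)-V^*|\le C/\beta$ and $|V^0-V^*|\le|x|$. Together with (5), (6), (8), and Hölder's inequality, these give
$$\|F-V^0\|_{bq}\le C\sigma^{15/16}\sqrt K\le C\sigma^{7/8}.$$
Since $|\hat V-F|\le|F-V^0|^b/\rho^{b-1}$, it follows that $\|\hat V-F\|_q\le C\sigma^{b/8}\le C/n$. Combining this with (5) and (8),

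$$R(s)=f(Q^*(s))-V^*(s)+\frac1K\sum_{j=1}^K(h_j-e^*)\cdot Y_j+E(s),\qquad\|E(s)\|_q\le C/n. \tag{10}$$

*Step 3: averaging over states.* By (9), the first condition in (A3), and Minkowski's inequality, the random variable $\|(h_j-e^*)\mathbf 1_{\rm good}\|_\mu$ has $L^q$ norm at most
$$C\sigma^{-1/16}\sqrt\rho\le C\sigma^{1/4}.$$
Apply (4) to $\xi_j$, conditionally on $h_j$, and apply Cauchy–Schwarz to $\delta_j$. This gives
$$\big\|\mu\big(\mathbf 1_{\rm good}(h_j-e^*)\cdot Y_j\big)\big\|_q\le C\sigma^{1/4}\big(\sqrt{K/n}+D\big).$$

At every state, good or not, clipping ensures $|R|\le\rho+|Y_0|+\frac1K\sum_{j\ge1}|Y_j|$. Hence

$$\|R(s)\|_q\le C\rho+\Delta(s). \tag{11}$$

The states that are not good have $\mu$-measure at most $D^2/\sigma^2$, and the integral of $\Delta$ over them is at most $D^2/\sigma$. They therefore contribute at most $C\rho D^2/\sigma^2$ to $\|\mu R\|_q$, and likewise to $|\mu(f(Q^*)-V^*)|$. Integrating (10) and using Lemma 3(3),

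$$\|\mu R\|_q\le C\Big[\beta^{-m}+\sigma^{1/4}\big(\sqrt{K/n}+D\big)+\rho D^2/\sigma^2\Big]. \tag{12}$$

*Step 4: closing the induction.* We now remove the conditioning. The induction hypothesis gives $\|g_i\|_{2q}\le C\varepsilon$. By (1) and Minkowski's inequality, $\|D\|_{2q}\le CK\varepsilon$. Since $\varepsilon\le2\sigma^2$, (12) implies the first bound in (3).

For the second bound, $\hat V-V^*-R$ is $\bar\Pi$ applied to the sum of $g$ and the target noise. By (2), the $\mu$-integrals of these two parts have $L^q$ norms at most $C\varepsilon$ and $Cn^{-1/2}$. This proves (3). Taking $t=1$ gives the first claim of the theorem.

*Step 5: comparison with the oracle.* For a random function $Z$ of the state at a given step, let
$$I(Z)=\sup_\mu\|\mu Z\|_2,\qquad M(Z)=\sup_\mu\big(\mathbb E\|Z\|_\mu^2\big)^{1/2},$$
where $\mu$ ranges over the set $\mathcal P$ of that step. Note that $I(Z)\le M(Z)$.

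Suppose $Z$ is a function of the state at step $t+1$ that depends only on data after step $t$. Split each $Z(s_i')$ into its mean given $Z$ and a centered part. Correspondingly, write $\bar\Pi(Z(s_i'))_i=\mathcal L'Z+\mathcal L''Z$. The centered parts are uncorrelated, with second moments at most $M(Z)^2$. Thus (2) gives

$$M(\mathcal L'Z)\le C\,I(Z),\qquad I(\mathcal L''Z)\le Cn^{-1/2}M(Z),\qquad M(\mathcal L''Z)\le C\sigma M(Z). \tag{13}$$

The differences $Z_t=\hat V_t-V_t^{\rm or}$ satisfy $Z_t=R_t+\mathcal L'Z_{t+1}+\mathcal L''Z_{t+1}$. By (11) and the bound on $D$, $M(R_t)\le C\rho$. Induction with (13) then gives $M(Z_t)\le C\rho$. Finally, by (3) and (13),
$$I(Z_t)\le C\big(\beta^{-m}+\sigma^{1/8}\varepsilon+I(Z_{t+1})+\rho n^{-1/2}\big).$$
Hence $I(Z_1)\le C(\beta^{-m}+\sigma^{1/8}n^{-1/2})$, which is the second claim. □

The proof explains the schedule. Raising $\beta$ reduces the averaged bias $\beta^{-m}$, but amplifies the noise near ties by $\exp(C'\beta^2\sigma^2)$. Near-ties are polynomially rare, so a small polynomial amplification is affordable. This gives $\beta\sigma\asymp\sqrt{\log n}$, independently of $m$.

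**Corollary 6.** *If in addition $d=o(n^{1-1/m}\log n)$, then $\hat J$ has bias $o(n^{-1/2})$ and variance $O(1/n)$. If $n\operatorname{Var}(J^{\rm or})$ is also bounded away from zero, then*
$$\frac{\hat J-J^*}{\sqrt{\operatorname{Var}(J^{\rm or})}}\Rightarrow\mathcal N(0,1).$$

*Proof.* The first statement follows from Theorem 5 and the unbiasedness of the oracle. By the same theorem, it suffices to prove the second for $J^{\rm or}$.

Let $Z_t=V_t^{\rm or}-V_t^*$, and let $\zeta_{t,i}=r_i+V_{t+1}^*(s_i')-Q_t^*(s_i,a_i)$. The $\zeta_{t,i}$ are independent, centered, and $C$-sub-Gaussian, and
$$Z_t=\bar\Pi\zeta_t+\mathcal L'Z_{t+1}+\mathcal L''Z_{t+1}.$$
By (2) and (13), $I(Z_t)\le Cn^{-1/2}$ and $M(Z_t)\le C\sigma$. Dropping all the $\mathcal L''$ terms therefore changes $\mu_1Z_1$ by $O(\sigma n^{-1/2})$ in $L^2$.

What remains is a deterministic linear combination of the $\zeta_{t,i}$, whose squared coefficients sum to $O(1/n)$. For a single unit target in a batch of size $N$, (A2) gives $\hat\theta^\top\Sigma\hat\theta\le\kappa d/N^2$. Each coefficient is thus $O(\sqrt d/n)=o(n^{-1/2})$, and Lyapunov's central limit theorem applies. □

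For example, an advantage density with two bounded derivatives allows $d=o(n^{3/4}\log n)$ features. An infinitely smooth one allows $d=n^{1-\eta}$ for every $\eta>0$. The individual action values may then converge at an arbitrarily slow polynomial rate.

## 5 Lower Bounds

We use one family of domains, with $H=1$, two actions, and standard Gaussian reward noise. Let $d'=d-2$. Let $b$ be an even, infinitely differentiable density that is supported in $[-1,1]$ and maximal at $0$. Under $\mu_1$, the state is $(j,u)$, with $j$ uniform on $\{1,\dots,d'\}$ and $u\sim b$ independent of $j$. The mean rewards are

$$Q^*((j,u),0)=\tfrac12+\theta_j+\lambda u,\qquad Q^*((j,u),1)=\tfrac12,$$

where $|\theta_j|\le\frac14$ and $0\le\lambda\le\frac14$. These are linear in the features $\phi((j,u),0)=e_j+ue_{d'+1}$ and $\phi((j,u),1)=e_0$.

Each batch cycles through the $4d'$ pairs $((j,\pm1),a)$. Then
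$$\Sigma\succeq\tfrac14\operatorname{diag}(1,1/d',\dots,1/d',1),$$
so (A2) holds with $\kappa=4$. At most $n/d'$ observations involve any one $\theta_j$. For known $\lambda$, the data can therefore be simulated from independent observations
$$Y_j\sim\mathcal N(\theta_j,\tau^2),\qquad\tau^2=d'/n.$$

**Proposition 7.** *Let $\lambda=\frac14$ and $\theta\in\{-\tau,\tau\}^{d'}$. These domains satisfy (A3) for every $m$, with $L$ depending only on $m$. For an absolute constant $c_1>0$:*

1. *Least squares followed by the hard maximum overestimates $J^*$ by at least $c_1d/n$ in expectation.*
2. *For any learning algorithm, there is a $\theta$ for which the expected value of the learned policy is at most $J^*-c_1d/n$.*

*Proof.* The advantage density is a mixture of shifts of $4b(4\,\cdot)$, which gives (A3). The states with $|u|\le2\tau$ have probability of order $\tau$. At these states, the advantage has the sign of $\theta_j$ and magnitude in $[\tau/2,3\tau/2]$.

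The least-squares advantage is Gaussian and unbiased. By the Cramér–Rao bound, its variance is at least $\tau^2$. The maximum therefore has bias at least a constant times $\tau$ at these states. Its bias elsewhere is nonnegative by Jensen's inequality, which proves the first part.

For the second part, draw the signs of the $\theta_j$ independently and uniformly. At each of these states, any learner chooses the wrong action with probability at least $\Pr(\mathcal N(0,1)>1)$, and then loses at least $\tau/2$. □

The second part covers every estimator that is unbiased for the value of a learned policy, including the double estimator with a held-out evaluation sample. Together with Theorem 5, it shows that for $m>2$ the optimal value can be estimated polynomially more accurately than any learned policy can attain it. We next show that the rate in Theorem 5 cannot be improved.

**Theorem 8.** *Fix $m\ge2$ and $\eta$. There are $L$ and $c_2>0$ such that, for all large $n$ and $\sqrt n\le d\le n^{1-\eta}$, every estimator $\tilde J$ has*
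$$\|\tilde J-J^*\|_2\ge c_2\left[\frac1{\sqrt n}+\Big(\frac d{n\log n}\Big)^{m/2}\right]$$
*in some domain satisfying (A1)–(A3) with $H=1$, $k=2$, and $\kappa=4$.*

*Proof.* First take $\theta_j=-\frac14$ and $\lambda=0$, and let the mean reward of action $1$ be either $\frac12$ or $\frac12+n^{-1/2}$. All gaps are at least $\frac14$, so (A3) holds with an affine polynomial. The two data distributions have Kullback–Leibler divergence at most $\frac12$, while the optimal values differ by $n^{-1/2}$. This gives a lower bound of order $n^{-1/2}$.

Now let $\omega=4\sqrt{\log n}/\tau$, so that $\omega\ge n^{\eta/2}$. It remains to prove a lower bound of order $\omega^{-m}$ when $\omega^{-m}\ge C_1n^{-1/2}$, for a large constant $C_1$.

Set $\lambda=1/\omega$ and $b_0(\theta)=4b(4\theta)$. Draw the $\theta_j$ independently from one of the two priors
$$\pi_\pm(\theta)\propto b_0(\theta)\big(1\pm\omega^{2-m}\cos\omega\theta\big).$$
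The Fourier transform $\hat b_0$ decays faster than any power, so the normalizing constants are $1+O(n^{-2})$.

*The domains satisfy (A3) with probability $1-o(1)$.* The advantage has density
$$g(x)=\frac1{d'}\sum_j\omega\,b(\omega(x-\theta_j)).$$
Its expectation is the convolution of $\pi_\pm$ with a probability density, so $\mathbb Eg^{(i)}$ is bounded for $i\le m-2$. Moreover, $g^{(i)}(x)$ is an average of independent terms bounded by $C\omega^{i+1}$, with variances at most $C\omega^{2i+1}$.

In the present case $n\ge\omega^{2m}$, and hence $d'=n\tau^2\ge\omega^{2m-2}$. Bernstein's concentration inequality shows that $g^{(i)}(x)$ is within $1$ of its mean, except with probability $2e^{-\omega/C}$. The function $g$ is supported in $[-1,1]$ and $|g^{(i+1)}|\le C\omega^m$. A union bound over a grid of spacing $\omega^{-m}$ thus bounds these derivatives uniformly in $x$.

*The priors are indistinguishable.* The convolution of $b_0(\theta)\cos\omega\theta$ with $\mathcal N(0,\tau^2)$ has Fourier transform
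$$\tfrac12\big(\hat b_0(z-\omega)+\hat b_0(z+\omega)\big)e^{-\tau^2z^2/2}.$$
Its absolute integral over $|z|\le\omega/2$ is smaller than any power of $1/\omega$. Over $|z|>\omega/2$, it is at most $Ce^{-\tau^2\omega^2/8}=Cn^{-2}$.

The two marginal densities $\nu_\pm$ of $Y_j$ therefore differ uniformly by $O(n^{-2})$. Outside $[-1,1]$, both have Gaussian tails of scale $\tau$. Hence

$$\int(1+|y|)\,|\nu_+(y)-\nu_-(y)|\,dy\le Cn^{-2}. \tag{14}$$

The two distributions of the entire dataset are thus within $C/n$ in total variation.

*An accurate estimator would distinguish them.* We have $J^*=\frac12+\frac1{d'}\sum_jh(\theta_j)$, where $h(\theta)=\mathbb E_u(\theta+u/\omega)_+$. Integration by parts gives
$$\int\theta_+\,b_0(\theta)\cos(\omega\theta)\,d\theta=-\frac{b_0(0)}{\omega^2}+O(\omega^{-3}).$$
Also $h(\theta)\ge\theta_+$ and $\int(h(\theta)-\theta_+)\,d\theta=\mathbb Eu^2/(2\omega^2)\le1/(2\omega^2)$. Since $b_0\le b_0(0)$, the means of $h(\theta_j)$ under the two priors differ by at least a constant times $\omega^{-m}$.

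Under either prior, $J^*$ fluctuates on the scale $d^{-1/2}$, which may exceed this separation. We remove most of the fluctuation by subtracting a statistic of the observations. Let
$$S=\frac12+\frac1{d'}\sum_jh(Y_j),\qquad U=J^*-S=\frac1{d'}\sum_j\big(h(\theta_j)-h(Y_j)\big).$$
As $h$ is $1$-Lipschitz, $\operatorname{Var}(U)\le\tau^2/d'=1/n$. By (14), the two means of $S$ differ by $O(n^{-2})$. The two means of $U$ therefore differ by some $\Gamma\ge\omega^{-m}/C$.

For large $C_1$, Chebyshev's inequality puts $U$ within $\Gamma/4$ of its mean with probability at least $0.9$. Suppose that $\|\tilde J-J^*\|_2\le\Gamma/16$ in every domain satisfying the assumptions. Then, under either prior, $|\tilde J-J^*|<\Gamma/4$ with probability at least $15/16-o(1)$.

The statistic $\tilde J-S$ would then be closer to the correct mean of $U$ than to the other, with probability at least $3/4$ under each prior. This contradicts the total variation bound. □

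## 6 Conclusion

We showed that the bias of a TD update can be cancelled across next states without knowing the action gaps. For one softmax update with noise independent of the gap, the inverse-temperature $\pi/(\sqrt3\,\hat\sigma)$ removes the leading term. For multi-step estimation with linear features, a flat-top soft maximum annealed at $\beta\asymp\sqrt{(n/d)\log n}$ attains the minimax rate, including its logarithmic factor. Both schedules grow roughly as the square root of the amount of data, whereas the gap-dependent schedule of [1] grows linearly.

Our guarantees are asymptotic, and their constants may grow exponentially with the horizon. They require fresh data at each step, and every next-state distribution must be covered by the data. The multi-step theorem concerns the flat-top update. Whether the ordinary softmax at the temperature of Proposition 1 retains its fourth-order bias over many steps remains open, as does the optimal rate when transitions are nearly deterministic.
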